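\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nb}[1]{[\![#1]\!]}
\newcommand{\low}{\mathrm{low}}

\title{\bf \textsf{FilterPAGE}: How Much Does Client Convexity Help\\ When the Samples Are Nonconvex?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convex analysis of \textsf{FedPAGE} \citep{fedpage} treats an average of $N$ clients, each an average of $M$ smooth sample losses, and requires only the overall average to be convex. We ask how many sample gradients can be saved if every client is convex too, while the samples remain nonconvex. The answer depends on whether a factor $\log d$ is allowed, where $d$ is the dimension. Let $\kappa=LD^2/\epsilon$, with $L$ the smoothness constant, $D$ the initial distance and $\epsilon$ the target error. Up to an additive $NM$ and logarithms of $NM$, we prove the following.
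1) The dimension-free complexity is $\min\{N^{1/2}M,\,N^{3/4}M^{3/4}\}\sqrt\kappa$. The lower bound holds for quadratics and all randomized algorithms, so in this sense client convexity saves nothing once $M\ge N$.
2) For quadratics with $M\ge\sqrt N$, a new local method, \textsf{FilterPAGE}, needs only $N^{5/8}M^{3/4}\sqrt\kappa$ gradients times $\log d$. Apart from logarithms, this beats the best known bounds, and the dimension-free lower bound, by a factor $N^{1/8}$ when $M\ge N$. The method extends to objectives with Lipschitz Hessians. For $\kappa\le N^{3/4}M^{1/2}$ our bounds match in every dimension, and the complexity grows linearly in $\log d$ until it reaches its dimension-free value.
\end{abstract}

\section{Introduction}

A federated objective has three levels: sample losses $f_{i,j}$, client losses $f_i$, and their average $f$. Convexity can be assumed at any of them. With $n=NM$ convex samples, about $n^{1/2}\sqrt\kappa$ sample gradients are necessary and sufficient \citep{ws,katyusha}. \citet{fedpage} make the opposite choice for \textsf{FedPAGE}: all samples are smooth, but only $f$ is convex. The best known bound under that assumption is $n^{3/4}\sqrt\kappa$ \citep{katyushax}.

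This paper is about the middle level. Convex clients with possibly nonconvex samples are the usual assumption in analyses of \textsf{SCAFFOLD} \citep{scaffold,tovmasyan}. An example is least squares corrected for feature noise of covariance $\Sigma$. The sample loss $\frac12(\langle a,x\rangle-y)^2-\frac12x^\top\Sigma x$ is typically nonconvex, while a client's loss is convex once its empirical second moment dominates $\Sigma$.

Two approaches are available. One treats each client as a single convex function whose gradient costs $M$ queries, and pays $N^{1/2}M\sqrt\kappa$. The other ignores the clients and pays $(NM)^{3/4}\sqrt\kappa$. \emph{Can a method benefit both from the convexity of a client and from sampling inside it?} A natural tool is the single-sample local recursion of \textsf{FedPAGE}, from which the existing guarantees draw no advantage. We show that no method can do so with a dimension-free guarantee, and that this recursion does so at the price of a factor $\log d$.

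\begin{table}[t]
\centering
\caption{Number of sample gradients needed for error $\epsilon$, with $\kappa=LD^2/\epsilon$. Additive terms independent of $\kappa$ and logarithms of $NM$ are omitted. All samples are $L$-smooth.}
\label{tab:results}
\smallskip\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|l|}
\hline
Algorithm & Sample gradients & Assumption\\ \hline
\textsf{FedPAGE} \citep{fedpage} & $N^{3/4}M\kappa$ & $f$ convex\\ \hline
\textsf{Katyusha X} \citep{katyushax} & $N^{3/4}M^{3/4}\sqrt\kappa$ & $f$ convex\\ \hline
\textsf{Varag} on clients \citep{varag} & $N^{1/2}M\sqrt\kappa$ & $f_i$ convex\\ \hline
Lower bound, $d$ unrestricted (here) & $\min\{N^{1/2}M,N^{3/4}M^{3/4}\}\sqrt\kappa$ & $f_i$ convex, quadratic\\ \hline
\textsf{FilterPAGE}, $M\ge\sqrt N$ (here) & $N^{5/8}M^{3/4}\sqrt\kappa\,\log d$ & $f_i$ convex, quadratic\\ \hline
\end{tabular}
\end{table}

\subsection{Our contributions}

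\begin{enumerate}
\item We determine the dimension-free complexity with convex clients and nonconvex samples (Theorem~\ref{thm:lower}). The better of the two approaches above is optimal, and the crossover is at $M=N$.
\item We introduce \textsf{FilterPAGE}, in which local steps act as spectral filters. On quadratics it improves the polynomial factor in the best bound of Table~\ref{tab:results} by $\min\{M^{1/4}N^{-1/8},N^{1/8}\}$. With Hessian-vector products, it covers objectives with Lipschitz Hessians at an extra cost proportional to $\epsilon^{-1/3}$ (Theorem~\ref{thm:convex}).
\item We show that the factor $\log d$ cannot be removed. For $M\ge\sqrt N$ and $\kappa\le N^{3/4}M^{1/2}$, we find the complexity of quadratics in each dimension, up to logarithms of $NM$ (Corollary~\ref{cor:dim}).
\end{enumerate}

\subsection{Related works}

Convex averages of nonconvex functions were studied by \citet{sdca}, \citet{garber} and \citet{katyushax}. \citet{zhougu} proved an $n^{3/4}$ lower bound for linear-span methods under average smoothness. \citet{peng} obtained tight lower bounds under individual smoothness for nonconvex and PL objectives. \citet{condat} analyzed \textsf{PAGE} \citep{page} for weakly convex components. These works concern sums with one level. Nested sums were studied by \citet{tyurin} and \citet{silage}, who exploit smoothness or similarity constants at the two levels in nonconvex problems. We know of no earlier bound for our setting that improves on the first three rows of Table~\ref{tab:results} with polylogarithmic dependence on $d$.

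Several of our tools are borrowed. The gradient recursion is that of \textsf{SARAH} \citep{sarah} and \textsf{PAGE}. Products of sampled Hessians estimate an inverse in \citet{lissa}, and sampling one term of a telescoping sum follows \citet{rhee}. \citet{defossez} studied the stability of least-mean-squares through its action on second-moment matrices, using the Frobenius inner product. Our new step is an estimator for which this kind of analysis gains a polynomial factor. The outer loop is that of \citet{ms}, and rates of the same mixed form appear in \citet{ghadimi}.

The hard instance spreads Nesterov's tridiagonal quadratic over a tree, using the creation operators of free probability \citep{vdn}. Its extension to arbitrary randomized algorithms is in the spirit of the block Krylov reduction of \citet{chewi}.

\section{Setup and Notation}

We consider
\[
\min_{x\in\R^d} f(x):=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x):=\frac1M\sum_{j=1}^M f_{i,j}(x).
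\]
We assume that $f$ has a minimizer $x^*$ with $\|x^*\|\le D$. An \emph{$\epsilon$-solution} is a point with $f(x)-f^*\le\epsilon$. Throughout,
\[
n=NM,\qquad \kappa=LD^2/\epsilon,\qquad \Lambda=\log^2(2n)\log(2dn).
\]
The symbols $O$ and $\Omega$ hide absolute constants. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

\begin{assumption}[Smooth samples]\label{a:smooth}
Every $\nabla f_{i,j}$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Convex clients]\label{a:convex}
Every $f_i$ is convex.
\end{assumption}

\begin{assumption}[Lipschitz Hessian]\label{a:hess}
Every $f_{i,j}$ is twice continuously differentiable, and $\nabla^2f$ is $\rho$-Lipschitz in operator norm.
\end{assumption}

A \emph{query} selects a pair $(i,j)$ and returns either $(f_{i,j}(x),\nabla f_{i,j}(x))$ or a product $\nabla^2f_{i,j}(x)v$, at vectors chosen by the algorithm. An instance is \emph{quadratic} if all $f_{i,j}$ are. In that case $\rho=0$ and a product is a difference of two gradients, so all our statements about quadratics hold for the plain gradient oracle. A \emph{contact} is an exchange of $O(1)$ vectors between the server and one client.

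\section{The \textsf{FilterPAGE} Algorithm}\label{sec:alg}

Rescale so that $L=1$, and suppose $M\ge\sqrt N$. \textsf{FilterPAGE} solves a linear system
\begin{equation}\label{eq:system}
(A+\mu I)x+b=0,\qquad A=\frac1N\sum_iA_i,\qquad A_i=\frac1M\sum_jA_{i,j}\succeq0,\qquad \|A_{i,j}\|\le1,
\end{equation}
with symmetric $A_{i,j}$. Its parameters are
\begin{gather*}
h=N^{-3/4}M^{-1/2},\qquad J=\Big\lfloor\log_2\frac1{Nh}\Big\rfloor,\qquad \lambda_\ell=2^{\ell-J}\ \ (0\le\ell\le J),\qquad \nu=32(J+2),\\
\eta_l=\frac{\sqrt{\lambda_0h}}2,\qquad \gamma=\frac{\lambda_0}{16},\qquad \eta_g=\frac1{8(\nu+\mu)},\qquad p=\frac{\eta_g\mu}8 .
\end{gather*}
We require $\mu\ge h$. Note that $J\ge0$, $Nh\le\lambda_0<2Nh$ and $\lambda_J=1$.

The server runs \textsf{PAGE} (Algorithm~\ref{alg:server}). What changes is the unbiased estimate $Zg$ of $A_ig$ that the sampled client returns.

\begin{algorithm}[t]
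\caption{\textsf{FilterPAGE}}\label{alg:server}
\begin{algorithmic}[1]
\State $x\gets0$, \ $g\gets b$
\Loop
\State $x\gets x-\eta_g g$
\If{an independent coin with success probability $p$ succeeds}
\State contact all clients and set $g\gets(A+\mu I)x+b$
\State \textbf{if} $\|g\|\le\mu\|x\|/4$ \textbf{then return} $x$
\Else
\State send $g$ to a uniformly random client $i$
\State the client draws level ``low'' with probability $\lambda_0/2$, or level $\ell\in\{0,\dots,J\}$ with probability $\lambda_\ell/2$
\State it returns $Zg$, where $Z=2F_\low$ or $Z=2F_\ell F_{\ell+1}$, respectively
\State $g\gets g-\eta_g(Zg+\mu g)$
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

The level probabilities sum to one. Client $i$ applies the following random linear maps to a vector $v$. Each occurrence of $A_{i,j}$ uses a fresh uniform index $j$.

\begin{itemize}
\item $F_\ell$ for $0\le\ell\le J$. Draw $K$ from the geometric distribution on $\{0,1,\dots\}$ with mean $1/(\eta_l\lambda_\ell)$. Starting from $u=v$, take $K$ local steps $u\gets u-\eta_lA_{i,j}u$. Return $v-u$.
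\item $F_{J+1}$. Return the average of $\lceil1/\eta_l\rceil$ products $A_{i,j}v$.
\item $F_\low$. Set $y=0$ and $w=v$, and make $1+\lceil\log_4(2N)\rceil$ passes. A pass sets $u\gets w$, performs
\[
y\gets y+\gamma u,\qquad u\gets u-\gamma(A_{i,j}+\lambda_0I)u
\]
$\lceil48/\lambda_0^2\rceil$ times, and then computes $w\gets v-(A_i+\lambda_0I)y$ exactly. After the last pass, return $A_iy+F_0w$.
\end{itemize}

The step in $F_\ell$ is exactly the local gradient recursion of \textsf{FedPAGE} on a quadratic. With the random stopping time, $F_\ell$ has mean $\pi_\ell(A_i)$, where
\[
\pi_\ell(a)=\frac a{\lambda_\ell+a}.
\]
It thus passes the directions in which the client's curvature exceeds $\lambda_\ell$. The map $F_\low$ is an accurate version of $F_0$. Since $\lambda_{\ell+1}\pi_{\ell+1}-\lambda_\ell\pi_\ell=\lambda_\ell\pi_\ell\pi_{\ell+1}$ and $a-\pi_J(a)=\pi_J(a)\,a$, we have
\begin{equation}\label{eq:telescope}
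a=\lambda_0\pi_0(a)+\sum_{\ell=0}^{J-1}\lambda_\ell\,\pi_\ell(a)\pi_{\ell+1}(a)+\pi_J(a)\,a .
\end{equation}

The intuition is as follows. The first term of \eqref{eq:telescope} has small weight, so its expensive evaluation is rare. Every other term is a product of two filters. Its estimate therefore has first-order noise $P\Xi'+\Xi P'$, where $P,P'$ are filters and $\Xi,\Xi'$ are sampling errors. Because the clients are convex, a flat direction of $f$ is flat for most clients, and the filters nearly annihilate it.

The usual analysis of $\E\|g\|^2$ benefits from this only when the filter acts first, as in $\Xi P'$. We track a weighted Frobenius norm of $\E[gg^\top]$, which benefits from a filter on either side. Converting back to $\E\|g\|^2$ loses a factor $\sqrt d$. Convergence is linear, so this costs only $O(\log d)$ further epochs.

\section{Lower Bound in Convex Setting}\label{sec:lower}

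The lower bound allows any adaptive randomized algorithm, with free communication and no restriction on the query points.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $N,M\ge1$, $d\ge20$ and $\kappa>4$. For every randomized algorithm making at most
\[
c\,n\left(1+\min\left\{\sqrt{\frac{\kappa}{\max\{N,\sqrt n\}}},\ \frac{\log d}{\log(2n)}\right\}\right)
\]
queries, there is a quadratic instance on $\R^d$ satisfying Assumptions~\ref{a:smooth} and~\ref{a:convex} on which it finds an $\epsilon$-solution with probability at most $1/10$.
\end{theorem}

When $d$ is unrestricted, the bound is
\begin{equation}\label{eq:dimfree}
\Omega\Big(NM+\min\big\{N^{1/2}M,\ N^{3/4}M^{3/4}\big\}\sqrt\kappa\Big).
\end{equation}
By Markov's inequality, it also applies to guarantees on expected error or expected cost.

For comparison, \textsf{Varag} reaches expected error $\epsilon$ on an average of $N$ convex $L$-smooth functions with $O(N\log(2N)+\sqrt{N\kappa})$ gradients \citep{varag}. Here each of these costs $M$ queries. \textsf{Katyusha X} does so on a convex average of $n$ $L$-smooth functions with $O(n+n^{3/4}\sqrt\kappa)$ gradients \citep{katyushax}. Hence \eqref{eq:dimfree} is tight, up to a logarithm in its additive term.

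\section{\textsf{FilterPAGE} in Convex Setting}\label{sec:upper}

We first state the guarantee for one linear system, and then for the optimization problem.

\subsection{\textsf{FilterPAGE} with one linear system}

\begin{theorem}[Convergence of \textsf{FilterPAGE}]\label{thm:linear}
Let $M\ge\sqrt N$ and $\mu\ge h=N^{-3/4}M^{-1/2}$. On the system \eqref{eq:system}, Algorithm~\ref{alg:server} stops almost surely and returns $x$ with $\|(A+\mu I)x+b\|\le\mu\|x\|/4$. In expectation it makes $O(n\Lambda)$ queries and $O(\Lambda/h)$ contacts.
\end{theorem}

Thus polylogarithmically many passes over the data suffice up to condition number $N^{3/4}M^{1/2}$. The two earlier approaches give this up to condition number $\max\{N,\sqrt{NM}\}$.

\subsection{\textsf{FilterPAGE} with general convex clients}

Keep $L=1$, and start from $x_0=z_0=0$ and $W_0=0$. At iteration $t\ge1$, put $\mu_t=h+6\rho D/t$, and define $a_t>0$ and $W_t$ by $W_t=\mu_ta_t^2=W_{t-1}+a_t$. Then set
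\begin{equation}\label{eq:outer}
y_t=\frac{W_{t-1}x_{t-1}+a_tz_{t-1}}{W_t},\qquad x_t=y_t+s_t,\qquad z_t=z_{t-1}-a_t\nabla f(x_t).
\end{equation}
Here $s_t$ is the output of \textsf{FilterPAGE} with $A_{i,j}=\nabla^2f_{i,j}(y_t)$, $b=\nabla f(y_t)$ and $\mu=\mu_t$.

\begin{theorem}[Convergence in convex setting]\label{thm:convex}
Suppose Assumptions~\ref{a:smooth}--\ref{a:hess} hold and $M\ge\sqrt N$. With $T=\lceil3\sqrt{h\kappa}+4(\rho D^3/\epsilon)^{1/3}\rceil$, the point $x_T$ is almost surely an $\epsilon$-solution. The expected number of queries is
\[
O\Big(\Lambda\Big(NM+N^{5/8}M^{3/4}\sqrt\kappa+NM\,(\rho D^3/\epsilon)^{1/3}\Big)\Big),
\]
and the expected number of contacts is $O(\Lambda T/h)$.
\end{theorem}

For example, take a quadratic instance with $M=N$, $\kappa\ge N^{5/4}$ and $d$ polynomial in $N$. The best earlier bound has order $N^{3/2}\sqrt\kappa$, and by \eqref{eq:dimfree} no dimension-free bound is smaller. Theorem~\ref{thm:convex} gives $O(N^{11/8}\sqrt\kappa\log^3N)$.

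The saving is in local computation. The leading term in the number of contacts is $N^{3/8}M^{1/4}\sqrt\kappa$, against $N^{1/2}\sqrt\kappa$ for \textsf{Varag} with exact client gradients.

\begin{corollary}[Dependence on the dimension]\label{cor:dim}
Let $M\ge\sqrt N$, $d\ge20$ and $4<\kappa\le N^{3/4}M^{1/2}$. Up to factors polynomial in $\log(2n)$, the number of queries needed to find an $\epsilon$-solution with probability $1/2$, on quadratic instances on $\R^d$ satisfying Assumptions~\ref{a:smooth} and~\ref{a:convex}, is
\[
n\left(1+\min\left\{\log d,\ \sqrt{\frac\kappa{\max\{N,\sqrt n\}}}\right\}\right).
\]
\end{corollary}

Indeed, in this range Theorem~\ref{thm:convex} gives $O(n\Lambda)$, the two earlier methods give the other term of the minimum, and Theorem~\ref{thm:lower} matches both. For $M\ge N$ and $\kappa=N^{3/4}M^{1/2}$, the complexity is $n\min\{\log d,N^{1/8}\}$ up to logarithms of $n$. The exponential dimension of our hard instance is therefore unavoidable at this accuracy.

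\section{Conclusion}

With nonconvex samples, convexity of the clients improves the dimension-free complexity only when clients outnumber the samples per client. Once a factor $\log d$ is allowed, local steps combine client convexity with sampling and save up to a further factor $N^{1/8}$.

We do not know whether the exponent $5/8$ is optimal in polynomial dimension when $\kappa\gg N^{3/4}M^{1/2}$, or whether Assumption~\ref{a:hess} can be dropped. Our results concern query complexity. We have not optimized constants or run experiments.

\appendix
\section*{Appendices}

\section{Technical Lemmas}

For a square random matrix $Z$, define $|Z|^2=\max\{\|\E ZZ^\top\|,\|\E Z^\top Z\|\}$.

\begin{lemma}\label{lem:abs}
The quantity $|\cdot|$ satisfies the triangle inequality. If $Z,Z'$ are independent, then $|ZZ'|\le|Z||Z'|$. If $\Delta_t$ are martingale differences, then $|\sum_t\Delta_t|^2\le\sum_t|\Delta_t|^2$.
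\end{lemma}

\begin{proof}
We have $\|\E Z^\top Z\|^{1/2}=\sup_{\|v\|=1}(\E\|Zv\|^2)^{1/2}$, and similarly for $Z^\top$. The three claims follow from Minkowski's inequality, conditioning on one factor, and orthogonality of martingale differences, respectively.
\end{proof}

Fix a symmetric $H\succeq\mu I$ with $\mu>0$. On symmetric matrices, the operator $\cL X=(HX+XH)/2$ is self-adjoint with spectrum in $[\mu,\|H\|]$. Define the mutually dual norms
\[
\|X\|_+^2=\langle X,\cL X\rangle=\tr(XHX),\qquad \|X\|_-^2=\langle X,\cL^{-1}X\rangle .
\]
They satisfy
\begin{equation}\label{eq:norms}
\|X\|_-\le\frac{\|X\|_+}\mu,\qquad \frac{\|X\|_F}{\sqrt{\|H\|}}\le\|X\|_-\le\frac{\|X\|_F}{\sqrt\mu}.
\end{equation}

\begin{lemma}\label{lem:monotone}
If $X\succeq0$, then $\cL^{-1}X\succeq0$. If $0\preceq X\preceq X'$, then $\|X\|_-\le\|X'\|_-$.
\end{lemma}

\begin{proof}
The first claim follows from $\cL^{-1}X=2\int_0^\infty e^{-tH}Xe^{-tH}dt$. For the second, $\|X'\|_-^2-\|X\|_-^2=\langle X'-X,\cL^{-1}(X'+X)\rangle\ge0$.
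\end{proof}

Our measure of the noise of an estimator is
\[
\nb Z^2=\sup\big\{\E\tr(YZXZ^\top):\ X,Y\succeq0,\ \|X\|_+\le1,\ \|Y\|_+\le1\big\}.
\]

\begin{lemma}\label{lem:bracket}
\begin{enumerate}
\item[(a)] $\nb\cdot$ satisfies the triangle inequality, and $\nb{Z-\E Z}\le\nb Z$. If $Z$ is a mixture of random matrices $Z_k$ with probabilities $p_k$, then $\nb Z^2\le\sum_kp_k\nb{Z_k}^2$.
\item[(b)] If $\E ZZ^\top\preceq\alpha H$ and $\E Z^\top Z\preceq\beta H$, then $\nb Z^2\le\sqrt{\alpha\beta}$.
\item[(c)] For $X\succeq0$, we have $\|\E ZXZ^\top\|_-\le\nb Z^2\|X\|_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $X,Y\succeq0$, the quantity $\E\tr(YZXZ^\top)=\E\|Y^{1/2}ZX^{1/2}\|_F^2$ is the second moment of a linear function of $Z$. This gives (a).

For (b), the Cauchy--Schwarz inequality gives
\[
\E\tr(YZXZ^\top)=\E\langle YZ,ZX\rangle\le\big(\E\tr(YZZ^\top Y)\big)^{1/2}\big(\E\tr(XZ^\top ZX)\big)^{1/2}\le\sqrt{\alpha\beta}\,\|Y\|_+\|X\|_+ .
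\]

For (c), let $C=\E ZXZ^\top$ and $Y=\cL^{-1}C\succeq0$. Then $\|Y\|_+=\|C\|_-$, and $\|C\|_-^2=\langle Y,C\rangle\le\nb Z^2\|X\|_+\|C\|_-$.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:lower}}

We construct a quadratic on a tree, count the nodes that a sequence of queries can reach, and then hide the coordinates by a random rotation.

Fix an integer $q\ge1$ and put $\theta=L/(4\max\{N,\sqrt n\})$. Let $V$ be the set of words of length less than $3q$ over the alphabet $[N]\times[M]$, including the empty word $\varnothing$. Let $(\delta_w)$ be the standard basis of $\R^V$. For a letter $e$, set $U_e\delta_w=\delta_{we}$ if $we\in V$, and $U_e\delta_w=0$ otherwise. Let $R_i$ be the coordinate projection onto the words whose last letter belongs to client $i$. Define
\[
T_{i,j}=\theta\big(I+NR_i-\sqrt n\,(U_{i,j}+U_{i,j}^\top)\big),\qquad T_i=\frac1M\sum_jT_{i,j},\qquad T=\frac1N\sum_iT_i .
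\]
Finally, let $u_k=n^{-k/2}\sum_{|w|=k}\delta_w$, which is a unit vector, and put
\[
\xi=\omega\sum_{k<3q}(3q-k)u_k,\qquad \omega=D(3q)^{-3/2}.
\]

\begin{lemma}\label{lem:tree}
We have $\|T_{i,j}\|\le L$, $T_i\succeq0$ and $T\succeq\theta(3q)^{-2}I$. Moreover, $T\xi=\theta\omega\delta_\varnothing$ and $\|\xi\|\le D$.
\end{lemma}

\begin{proof}
First, $\|T_{i,j}\|\le\theta(1+N+2\sqrt n)\le L$.

The $U_e$ are partial isometries with a common initial space and orthogonal ranges. Hence $U_i=M^{-1/2}\sum_jU_{i,j}$ and $U=n^{-1/2}\sum_eU_e$ are partial isometries, with $U_iU_i^\top\preceq R_i$ and $UU^\top\preceq\sum_iR_i$. It follows that
\begin{align*}
T_i&=\theta\big(I+NR_i-\sqrt N(U_i+U_i^\top)\big)\succeq\theta(I-\sqrt NU_i)(I-\sqrt NU_i)^\top\succeq0,\\
T&=\theta\big(I+\textstyle\sum_iR_i-U-U^\top\big)\succeq\theta(I-U)(I-U)^\top .
\end{align*}
Since $U^{3q}=0$, we have $\|(I-U)^{-1}\|\le3q$. This gives the lower bound on $T$.

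The span of the $u_k$ is invariant under $T$. In this basis, $T/\theta$ is tridiagonal with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$. Thus $T\xi=\theta\omega u_0$. Finally, $\|\xi\|^2\le\omega^2(3q)^3=D^2$.
\end{proof}

Given letters $e_1,\dots,e_Q$, let $S_t\subseteq V$ consist of the words that are subsequences of $e_1\cdots e_t$, with $S_0=\{\varnothing\}$.

\begin{lemma}\label{lem:count}
The matrix $T_{e_t}$ maps vectors supported on $S_{t-1}$ to vectors supported on $S_t$. If $Q\le nq/6$, then $\sum_{w\notin S_Q}\xi_w^2\ge D^2/54$.
\end{lemma}

\begin{proof}
The matrix $U_{e_t}$ appends $e_t$, its transpose deletes a last letter or gives zero, and the remaining terms of $T_{e_t}$ are diagonal. This proves the first claim.

For $q\le k\le2q$, the number of words of length $k$ in $S_Q$ is at most $\binom Qk\le(3Q/k)^k\le n^k/2$. So at least half of each such level lies outside $S_Q$. On that level $\xi$ is constant and has squared norm at least $\omega^2q^2$. The sum is therefore at least $\omega^2q^3/2=D^2/54$.
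\end{proof}

Let $Q=\lfloor nq/6\rfloor$, $m=400(Q+1)|V|$ and $d_0=m|V|$. Fix a unit vector $v\in\R^m$. For $X\in\R^{V\times m}$ put
\[
\phi_e(X)=\tfrac12\langle X,T_eX\rangle-\theta\omega\langle\delta_\varnothing v^\top,X\rangle .
\]
The hard instance is $f_e(x)=\phi_e(\mathcal Ox)$, where $\mathcal O:\R^{d_0}\to\R^{V\times m}$ is a uniformly random linear isometry. By Lemma~\ref{lem:tree}, it satisfies Assumptions~\ref{a:smooth} and~\ref{a:convex}, and its minimizer $\mathcal O^{-1}(\xi v^\top)$ has norm at most $D$.

\begin{lemma}\label{lem:lift}
The output $\hat x$ of any algorithm making at most $Q$ queries satisfies $f(\hat x)-f^*>\theta D^2/(1000q^2)$ with probability at least $9/10$.
\end{lemma}

\begin{proof}
Fix the algorithm's random seed, and assume without loss of generality that it makes exactly $Q$ queries. Since the instance is quadratic, query $t$ is described by a letter $e_t$ and one vector $x_t$, which is either the evaluation point or the vector to be multiplied. Put $x_{Q+1}=\hat x$.

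Let $G_1,\dots,G_{Q+1}\in\R^{V\times m}$ be independent standard Gaussian matrices. Let $\mathcal W_t\subseteq\R^m$ be the span of all rows of $G_1,\dots,G_t$, and define
\[
\mathcal K(t,s)=\{X:\text{all rows of }X\text{ lie in }\mathcal W_t\}+\{yv^\top:\ y\text{ is supported on }S_s\}.
\]
Left multiplication by any matrix preserves the first summand. By Lemma~\ref{lem:count}, $T_{e_t}$ therefore maps $\mathcal K(t,t-1)$ into $\mathcal K(t,t)$.

We sample $\mathcal O$ as the algorithm runs. At any time it has been fixed on a subspace $\mathcal Z$, initially $\{0\}$, and its restriction $\mathcal Z^\perp\to(\mathcal O\mathcal Z)^\perp$ is conditionally uniform. We maintain $\mathcal O\mathcal Z\subseteq\mathcal K(t,t)$ after query $t$, which is processed in two steps.

\begin{enumerate}
\item If $x_t\notin\mathcal Z$, its normalized component in $\mathcal Z^\perp$ must be sent to a uniform unit vector of $(\mathcal O\mathcal Z)^\perp$. We use the normalized projection of $G_t$ onto that space. It has the required law and lies in $\mathcal O\mathcal Z+\R G_t$. After adding $x_t$ to $\mathcal Z$, we have $\mathcal O\mathcal Z\subseteq\mathcal K(t,t-1)$.
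\item The matrices $T_{e_t}\mathcal Ox_t$ and $\delta_\varnothing v^\top$ are now determined and lie in $\mathcal K(t,t)$. We draw their preimages under $\mathcal O$ from the conditional law, using fresh randomness, and add them to $\mathcal Z$. This determines the oracle's answer.
\end{enumerate}

Apply the first step also to $\hat x$, and then complete $\mathcal O$ uniformly. Every draw used the correct conditional law, so $\mathcal O$ is uniform. Moreover, $\mathcal O\hat x\in\mathcal K(Q+1,Q)$. In particular, each row of $\mathcal O\hat x$ indexed by $w\notin S_Q$ lies in $\mathcal W=\mathcal W_{Q+1}$.

The subspace $\mathcal W$ is uniformly distributed and has dimension $m/400$. So the squared norm of the projection of $v$ onto it has mean $1/400$. By Markov's inequality, $\operatorname{dist}(v,\mathcal W)^2\ge39/40$ with probability at least $9/10$. On that event, Lemmas~\ref{lem:tree} and~\ref{lem:count} give
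\[
f(\hat x)-f^*\ge\frac\theta{18q^2}\|\mathcal O\hat x-\xi v^\top\|_F^2\ge\frac\theta{18q^2}\cdot\frac{39}{40}\cdot\frac{D^2}{54}>\frac{\theta D^2}{1000q^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take
\[
q=\left\lfloor\min\left\{\sqrt{\frac{\theta D^2}{1000\epsilon}},\ \frac{\log d}{16\log(2n)}\right\}\right\rfloor .
\]
Suppose $q\ge1$. Since $|V|\le(2n)^{3q}$ and $Q+1\le(2n)^q$, we have $d_0\le400(2n)^{7q}\le(2n)^{16q}\le d$. Extend the instance to $\R^d$ by ignoring the extra coordinates. Lemma~\ref{lem:lift} and averaging over $\mathcal O$ give a fixed instance on which $nq/6$ queries succeed with probability at most $1/10$.

Next, $n/20$ queries never suffice, whatever the value of $q$. Let every sample loss be $\frac L2\|x\|^2$, and add $-nLD\,x_k$ to one uniformly random sample, where the coordinate $k$ is uniform in $[20]$. The minimizer is $D$ times the $k$th basis vector. Since $\epsilon<LD^2/4$, the sets of $\epsilon$-solutions for different $k$ are disjoint. Consider the algorithm's run on the unmodified losses. It queries the special sample with probability at most $1/20$, and its output is correct for $k$ with probability at most $1/20$. The actual run can succeed only if one of these events occurs.

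The maximum of $nq/6$ and $n/20$ has the order stated in the theorem.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:upper}}

\subsection{Proof of Theorem~\ref{thm:linear}}

Let $H=A+\mu I$, so that $A\preceq H$ and $I\preceq H/h$. In the first two lemmas the client $i$ is fixed. For uniform $j$ we have $\E(A_{i,j}-A_i)^2\preceq\E A_{i,j}^2\preceq I$, that is, $|A_{i,j}-A_i|\le1$. We extend the notation by $\lambda_{J+1}=1$ and $\pi_{J+1}(a)=a$.

\begin{lemma}[Local steps as filters]\label{lem:filter}
For $0\le\ell\le J+1$ we can write $F_\ell=P+\Xi$, where $P$ is a random polynomial in $A_i$ and
\[
0\preceq P\preceq I,\qquad \E P=\pi_\ell(A_i)\preceq A_i/\lambda_\ell,\qquad \E\Xi=0,\qquad |\Xi|^2\le2\eta_l/\lambda_\ell\le\sqrt{h/\lambda_\ell}.
\]
Applying $F_\ell$ takes $O(1/(\eta_l\lambda_\ell))$ queries in expectation.
\end{lemma}

\begin{proof}
The cost and the last inequality follow from the definitions. For $\ell=J+1$, take $P=A_i$. Then $|\Xi|^2\le\eta_l$ by Lemma~\ref{lem:abs}.

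For $\ell\le J$, write $\lambda=\lambda_\ell$, $B_k=I-\eta_lA_{i,j_k}$, $B=I-\eta_lA_i$ and $\Pi_k=B_k\cdots B_1$. Then $F_\ell=I-\Pi_K$. Put $P=I-B^K$ and $\Xi=B^K-\Pi_K$. Convexity of the client gives $0\preceq B\preceq I$, and hence $0\preceq P\preceq I$. The generating function of $K$ is
\[
\E z^K=\Big(1+\frac{1-z}{\eta_l\lambda}\Big)^{-1}\qquad(0\le z<1+\eta_l\lambda).
\]
Taking $z=1-\eta_la$ shows that $\E P=\pi_\ell(A_i)$.

Given $K$, the matrix $-\Xi=\sum_{k=1}^KB^{K-k}(B_k-B)\Pi_{k-1}$ is a sum of martingale differences. We have $|B_k-B|\le\eta_l$ and $|B_k|^2\le1+\eta_l^2$. By Lemma~\ref{lem:abs}, both conditional second moments of $\Xi$ have norm at most
\[
\sum_{k=1}^K\eta_l^2(1+\eta_l^2)^{k-1}=(1+\eta_l^2)^K-1 .
\]
Since $\lambda\ge2\eta_l$, averaging over $K$ gives $|\Xi|^2\le\eta_l/(\lambda-\eta_l)\le2\eta_l/\lambda$.
\end{proof}

\begin{lemma}[The accurate filter]\label{lem:low}
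We have $\E F_\low=\pi_0(A_i)$ and $|F_\low-\pi_0(A_i)|^2\le h/\lambda_0$. Applying $F_\low$ takes $O(M\log(2N)+1/(\eta_l\lambda_0))$ queries in expectation.
\end{lemma}

\begin{proof}
Let $C=A_i+\lambda_0I$, $C_k=A_{i,j_k}+\lambda_0I$ and $K_0=\lceil48/\lambda_0^2\rceil$. In this proof, let $\Pi_k=(I-\gamma C_k)\cdots(I-\gamma C_1)$. Since $C\succeq\lambda_0I$ and $\|C_k\|\le2$,
\[
|I-\gamma C_k|^2\le1-2\gamma\lambda_0+4\gamma^2\le1-\gamma\lambda_0 .
\]
One pass multiplies $w$ by
\[
\Gamma=I-\gamma C\sum_{k=1}^{K_0}\Pi_{k-1}=\Pi_{K_0}+\gamma\sum_{k=1}^{K_0}(C_k-C)\Pi_{k-1}.
\]
Lemma~\ref{lem:abs} gives $|\Gamma|\le e^{-\gamma\lambda_0K_0/2}+\sqrt{\gamma/\lambda_0}\le e^{-3/2}+1/4\le1/2$. The passes are independent, so at the end $w=\bar\Gamma v$ with $|\bar\Gamma|\le\frac12(2N)^{-1/2}$.

Since $y=C^{-1}(v-w)$, we have $A_iy=\pi_0(A_i)(v-w)$. Therefore
\[
F_\low-\pi_0(A_i)=(F_0-\pi_0(A_i))\,\bar\Gamma .
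\]
By Lemma~\ref{lem:filter}, the first factor has mean zero and $|F_0-\pi_0(A_i)|\le2$. It is independent of $\bar\Gamma$. Hence the product has mean zero, and $|F_\low-\pi_0(A_i)|^2\le1/(2N)\le h/\lambda_0$.

Finally, $\lambda_0\ge Nh\ge M^{-1/2}$, so a pass costs $K_0+M=O(M)$ queries.
\end{proof}

From here on, expectations include the choice of client and level.

\begin{lemma}[The estimator]\label{lem:estimator}
The matrix $Z$ in Algorithm~\ref{alg:server} satisfies $\E Z=A$ and $\nb{Z-A}^2\le\nu$. Applying it takes $O(nh\log(2n))$ queries in expectation.
\end{lemma}

\begin{proof}
Given $i$ and $\ell$, the factors $F_\ell$ and $F_{\ell+1}$ are independent. So \eqref{eq:telescope} and the two preceding lemmas give $\E[Z\mid i]=A_i$.

Fix a level $0\le\ell\le J$, and put $\lambda=\lambda_\ell$ and $\sigma^2=\sqrt{h/\lambda}$. By Lemma~\ref{lem:filter},
\[
F_\ell F_{\ell+1}=PP'+P\Xi'+\Xi P'+\Xi\Xi' .
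\]
Given $i$, the pairs $(P,\Xi)$ and $(P',\Xi')$ are independent, $P$ and $P'$ commute, and $|\Xi|,|\Xi'|\le\sigma$. After averaging over $i$, we have $\E P^2\preceq\E P\preceq H/\lambda$, and the same holds for $P'$. Conditioning on $i$ and then averaging gives these upper bounds in the semidefinite order:
\[
\begin{array}{c|cccc}
Y & PP' & P\Xi' & \Xi P' & \Xi\Xi'\\ \hline
\E YY^\top & H/\lambda & \sigma^2H/\lambda & \sigma^2H/h & \sigma^4H/h\\
\E Y^\top Y & H/\lambda & \sigma^2H/h & \sigma^2H/\lambda & \sigma^4H/h
\end{array}
\]
For example, $\E[P\Xi'\Xi'^\top P]\preceq\sigma^2\E P^2$ and $\E[\Xi'^\top P^2\Xi']\preceq\sigma^2I$. In each column, the geometric mean of the two coefficients is $1/\lambda$. Lemma~\ref{lem:bracket}(a,b) thus gives $\nb{F_\ell F_{\ell+1}}^2\le16/\lambda_\ell$.

In the same way $\nb{\pi_0(A_i)}^2\le1/\lambda_0$, and Lemma~\ref{lem:low} gives $\nb{F_\low-\pi_0(A_i)}^2\le1/\lambda_0$. So $\nb{F_\low}^2\le4/\lambda_0$. Mixing over the levels,
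\[
\nb{Z-A}^2\le\nb Z^2\le\frac{\lambda_0}2\cdot\frac{16}{\lambda_0}+\sum_{\ell=0}^J\frac{\lambda_\ell}2\cdot\frac{64}{\lambda_\ell}\le\nu .
\]

The expected cost is $O\big((J+1)/\eta_l+\lambda_0M\log(2N)\big)$. Here $\lambda_0M<2nh$. The choice $h^2=N^{-3/2}M^{-1}$ also gives $1/\eta_l\le2/(h\sqrt N)=2nh$. Since $J\le\log_2M$, the cost bound follows.
\end{proof}

An \emph{epoch} of Algorithm~\ref{alg:server} runs from one exact residual $g=Hx+b$ to the next. For the analysis, we let the epochs continue even after the stopping test is met.

\begin{lemma}[Contraction of second moments]\label{lem:epoch}
If $g$ and $g^+$ are consecutive exact residuals, then
\[
\|\E[g^+(g^+)^\top]\|_-\le\tfrac12\|\E[gg^\top]\|_- .
\]
\end{lemma}

\begin{proof}
Write $\eta=\eta_g$. Let $Z_1,Z_2,\dots$ be independent copies of $Z$, and define $g_0=g$ and $g_{r+1}=(I-\eta(Z_{r+1}+\mu I))g_r$ for all $r\ge0$. The epoch length $\tau\ge1$ is independent of this sequence, and $\Pr(\tau=r)\le p$. The epoch moves $x$ by $-\eta\sum_{r<\tau}g_r$, so
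\begin{equation}\label{eq:residual}
g^+=g_0-\eta H\sum_{r<\tau}g_r=g_\tau+\eta\sum_{r<\tau}(Z_{r+1}-A)g_r .
\end{equation}

Put $X_r=\E[g_rg_r^\top]$ and $\Phi(X)=\E[(Z-A)X(Z-A)^\top]$. Since $\E Z=A$,
\[
X_{r+1}=X_r-2\eta\cL X_r+\eta^2HX_rH+\eta^2\Phi(X_r).
\]
Sum this identity over $r<t$ and take the inner product with $Y_t=\eta\sum_{r<t}X_r\succeq0$. We have $\langle Y_t,X_t\rangle\ge0$ and $\tr(Y_tHY_tH)\le\|H\|\|Y_t\|_+^2$. Together with Lemma~\ref{lem:estimator}, this gives
\[
2\|Y_t\|_+^2\le\langle Y_t,X_0\rangle+\eta(\|H\|+\nu)\|Y_t\|_+^2\le\|Y_t\|_+\|X_0\|_-+\|Y_t\|_+^2 .
\]
Thus $\|Y_t\|_+\le\|X_0\|_-$ for every $t$. The increasing sequence $Y_t$ therefore has a limit $Y$ with $\|Y\|_+\le\|X_0\|_-$.

Given $\tau$, the last sum in \eqref{eq:residual} consists of martingale differences. Using $(a+b)(a+b)^\top\preceq2aa^\top+2bb^\top$, we obtain
\[
\E[g^+(g^+)^\top]\preceq2p\sum_{r\ge0}X_r+2\eta^2\sum_{r\ge0}\Phi(X_r)=\frac{2p}\eta Y+2\eta\Phi(Y).
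\]
Lemma~\ref{lem:monotone}, inequality \eqref{eq:norms} and Lemma~\ref{lem:bracket}(c) now yield
\[
\|\E[g^+(g^+)^\top]\|_-\le\Big(\frac{2p}{\eta\mu}+2\eta\nu\Big)\|Y\|_+\le\Big(\frac14+\frac14\Big)\|X_0\|_- .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
If $b=0$, the algorithm stops after one epoch. Otherwise let $\chi=(1+\mu)/\mu\le2/h$, and let $g^{(k)}$ be the exact residual after $k$ epochs. Lemma~\ref{lem:epoch}, inequality \eqref{eq:norms} and $\tr X\le\sqrt d\,\|X\|_F$ give
\[
\E\|g^{(k)}\|^2\le2^{-k}\sqrt{d\chi}\,\|b\|^2 .
\]
If an exact residual satisfies $\|g\|\le\|b\|/(5\chi)$, then
\[
\frac\mu4\|x\|\ge\frac{\|g-b\|}{4\chi}\ge\frac{\|b\|}{5\chi}\ge\|g\|,
\]
so the algorithm stops. By Markov's inequality, it runs for more than $k$ epochs with probability at most $25\cdot2^{-k}\sqrt d\,\chi^{5/2}$. The expected number of epochs is therefore $O(\log(2dn))$.

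An epoch has $1/p=O(\log(2n)/h)$ steps in expectation and computes one exact residual. By Lemma~\ref{lem:estimator}, it costs $O(n\log^2(2n))$ queries in expectation. Since $N\le1/h$, it uses $O(\log(2n)/h)$ contacts in expectation. These bounds hold conditionally on all earlier epochs, so we may multiply them by the expected number of epochs.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}

\begin{proof}
Dividing the losses and $\epsilon$ by $L$ changes neither $\kappa$ nor $\rho D^3/\epsilon$, so assume $L=1$. By Assumptions~\ref{a:smooth} and~\ref{a:convex}, the sample Hessians at $y_t$ satisfy \eqref{eq:system}. Theorem~\ref{thm:linear} therefore applies to every call.

We first bound the weights. We have $\sqrt{W_t}-\sqrt{W_{t-1}}\ge a_t/(2\sqrt{W_t})=1/(2\sqrt{\mu_t})$, and $\mu_k\le(t/k)\mu_t$ for $k\le t$. Hence
\begin{equation}\label{eq:weights}
\sqrt{W_t\mu_t}\ge\frac12\sum_{k=1}^t\sqrt{k/t}\ge\frac t3 .
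\end{equation}

Let $\Psi_t=W_t(f(x_t)-f^*)+\frac12\|z_t-x^*\|^2$. We show by induction that $\Psi_t\le D^2/2$, which is clear for $t=0$. For any vector $s$, put $x=y_t+s$ and $g=\nabla f(x)$. Convexity, applied between $x$ and each of $x_{t-1}$ and $x^*$, gives
\begin{align}
W_t(f(x)-f^*)+\tfrac12\|z_{t-1}-a_tg-x^*\|^2
&\le\Psi_{t-1}+W_t\langle g,s\rangle+\tfrac12a_t^2\|g\|^2\notag\\
&=\Psi_{t-1}+\frac{W_t}{2\mu_t}\big(\|g+\mu_ts\|^2-\mu_t^2\|s\|^2\big).\label{eq:potential}
\end{align}

Apply this first to the exact proximal step $\bar s$, defined by $\nabla f(y_t+\bar s)+\mu_t\bar s=0$. The left side is nonnegative, so the induction hypothesis and \eqref{eq:weights} give $\|\bar s\|\le3D/t$. Thus $\rho\|\bar s\|\le\mu_t/2$.

Let $H=\nabla^2f(y_t)+\mu_tI$. Assumption~\ref{a:hess} and Theorem~\ref{thm:linear} give, respectively,
\[
\|H\bar s+\nabla f(y_t)\|\le\frac\rho2\|\bar s\|^2\le\frac{\mu_t}4\|\bar s\|,\qquad \|Hs_t+\nabla f(y_t)\|\le\frac{\mu_t}4\|s_t\| .
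\]
Since $H\succeq\mu_tI$, we get $\|s_t-\bar s\|\le(\|s_t\|+\|\bar s\|)/4$, and so $\|s_t\|\le\frac53\|\bar s\|$. Consequently,
\[
\|\nabla f(x_t)+\mu_ts_t\|\le\frac{\mu_t}4\|s_t\|+\frac\rho2\|s_t\|^2\le\frac23\mu_t\|s_t\| .
\]
Now \eqref{eq:potential} with $s=s_t$ gives $\Psi_t\le\Psi_{t-1}$, which completes the induction.

By \eqref{eq:weights} and the choice of $T$,
\[
f(x_T)-f^*\le\frac{D^2}{2W_T}\le\frac{9hD^2}{2T^2}+\frac{27\rho D^3}{T^3}\le\epsilon .
\]
Each iteration of \eqref{eq:outer} uses two full gradients and one call to \textsf{FilterPAGE}. The expected totals are therefore $O(n\Lambda T)$ queries and $O(\Lambda T/h)$ contacts. Since $n\sqrt h=N^{5/8}M^{3/4}$, the theorem follows.
\end{proof}

\end{document}
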